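# Joint Quality and Price Optimization under Multinomial Logit Choices: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition** A firm chooses the qualities and prices of new products to be sold alongside existing ones. Demand is multinomial logit (MNL), and price sensitivity declines linearly with quality. Li, Webster and Yu (2020) characterize the optimum by one scalar equation when costs are sufficiently convex. We give a simpler proof of their theorem.

**Academic/Practical Relevance** The original proof uses concavity in market shares, implicit differentiation and a second-order analysis of stationary points. None of these is needed.

**Methodology** We combine the standard linearization of a fractional objective with the inequality $t\le e^{t-1}$ and a one-line identity for the quality decision.

**Results** We recover the fixed-point equation, the uniqueness of its solution, and the optimal qualities and prices, including boundary cases. The formula for quality requires the original convexity assumption and a sign condition that holds whenever the optimal profit is nonnegative. The original proof uses a sign condition tacitly, and we show that the formula can fail without one.

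**Managerial Implications** Once every sale is charged an opportunity cost equal to the optimal profit per customer, each new product can be designed separately.

**Keywords:** *Multinomial Logit, Product Line Design, Pricing, Fractional Programming*

## 1 Introduction

A firm that extends its product line must decide how good each new product should be and what to charge for it. The decisions are linked across products, because all products compete for the same customers. They are also linked within a product when higher quality makes customers less sensitive to price.

Li, Webster and Yu (2020), henceforth LWY, model both links. Their main result is their Theorem 5, completed by their Theorem 6 (we follow the numbering of their manuscript). Under a convexity assumption on costs, it states that the optimal profit is the unique solution of a scalar fixed-point equation. Each optimal quality then solves a one-variable equation or lies at a specified endpoint, and each optimal price is explicit.

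We prove this result in three steps. First, we clear the logit denominator, which separates the products, and an elementary inequality determines each price. This reduction is known. Second, we multiply the first-order expression for quality by the price sensitivity. The expression itself need not be decreasing, but under the cost assumption and the sign condition below, one differentiation shows that the product is. This step is our contribution. Third, we write the gap between the profit of any design and the fixed point as a sum of nonpositive terms. The complete proof is in Appendices A.1–A.3 and uses only one-variable calculus.

One hypothesis deserves mention at the outset. LWY's argument relies on a lower bound on profit that they do not state. The bound holds whenever the optimal profit is nonnegative, and in particular whenever the existing line does not lose money. We state it explicitly, and we show that the theorem is false if it is simply omitted.

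Section 2 discusses earlier work. Section 3 presents the model and the results, and Section 4 compares the proofs.

## 2 Literature Review

MNL profit is not concave in prices (Hanson and Martin 1996). One line of research restores concavity by using market shares as variables (Song and Xue 2007; Dong et al. 2009; Li and Huh 2011). LWY take this route for prices and then maximize the resulting implicit function of all the qualities. Shao and Kleywegt (2020) give a conic formulation for several attributes. Their utilities and margins are affine in the attributes, which excludes the interaction studied here.

A second line compares profit with a target and clears the denominator. The device is that of Dinkelbach (1967). Rusmevichientong et al. (2010) use it for MNL assortments, and Wang (2012) obtains a fixed-point characterization for assortments and prices. Chen et al. (2026, Appendix C.4.3) give a recent version of Wang's argument through suprema of functions that are affine in the target. The resulting price formula is the constant adjusted markup of Wang (2012) and Gallego and Wang (2014). Closest to our setting, Wang et al. (2022) separate price, quality and service decisions by product in this way, with a price coefficient that does not depend on quality.

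Our Lemma 1 and Theorem 1(i) belong to this second line, and we claim no novelty for their method. That method leaves a one-variable quality problem, whose objective need not be concave or log-concave when price and quality interact. LWY handle quality by bounding a second derivative at stationary points (their Lemma 2). Our Lemma 2 replaces that local estimate with an identity that gives monotonicity on the whole interval. We have not found this argument in earlier work.

## 3 Model

Let $I$ be a finite nonempty set of new products and $J$ a finite set of existing products. The firm gives product $i\in I$ a quality $x_i\in[0,x_i^+]$, where $0<x_i^+<\infty$, and a price $p_i\in\mathbb R$. The unit cost is $c_i(x_i)$. The price sensitivity and the MNL weight are
$$
s_i(x)=b_i-\beta_i x,\qquad v_i(x,p)=e^{x+a_i-s_i(x)p},
$$
where $a_i\in\mathbb R$, $\beta_i\ge0$, and $s_i>0$ on $[0,x_i^+]$. As in LWY, the following holds throughout.

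**Assumption 1.** *Each $c_i$ is nonnegative, increasing, convex and twice differentiable on $[0,x_i^+]$.*

Product $j\in J$ has fixed mean utility $\bar u_j$ and fixed margin $\bar m_j$, and the no-purchase option has weight one. Put
$$
D=1+\sum_{j\in J}e^{\bar u_j},\qquad \bar\pi_J=\frac1D\sum_{j\in J}\bar m_je^{\bar u_j},
$$
so that $\bar\pi_J$ is the profit of the existing line alone. Writing $v_i=v_i(x_i,p_i)$, the firm maximizes
$$
\pi(\boldsymbol x,\boldsymbol p)=\frac{D\bar\pi_J+\sum_{i\in I}\big(p_i-c_i(x_i)\big)v_i}{D+\sum_{i\in I}v_i}.
$$
For any real $\theta$, subtracting $\theta$ and clearing the denominator gives
$$
\Big(D+\sum_{i\in I}v_i\Big)\big(\pi(\boldsymbol x,\boldsymbol p)-\theta\big)=\sum_{i\in I}\big(p_i-c_i(x_i)-\theta\big)v_i-D(\theta-\bar\pi_J). \tag{1}
$$
Each term of the sum on the right involves only one product.

### 3.1 Price Optimization

Define
$$
w_i(x,\theta)=\frac{e^{x+a_i-1-s_i(x)(c_i(x)+\theta)}}{s_i(x)}.
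$$

**Lemma 1.** *For all $x\in[0,x_i^+]$ and all real $p$ and $\theta$,*
$$
\big(p-c_i(x)-\theta\big)v_i(x,p)\le w_i(x,\theta),
$$
*with equality if and only if $p=c_i(x)+1/s_i(x)+\theta$.*

### 3.2 Quality and Price Optimization

It remains to maximize $w_i(\cdot,\theta)$. Its logarithmic derivative is
$$
H_i(x,\theta)=1+\beta_i\big(c_i(x)+\theta\big)-s_i(x)c_i'(x)+\frac{\beta_i}{s_i(x)}. \tag{2}
$$
The equation $H_i(x,\theta)=0$ is LWY's equation (17).

**Assumption 2.** *For each $i\in I$, $\;s_i(x)c_i''(x)>3\beta_ic_i'(x)$ for $0<x<x_i^+$.*

LWY assume $c_i''/c_i'>3\beta_i/s_i$ on the closed interval, which implies this. Call $\theta$ *admissible* if
$$
1+\beta_i\big(c_i(0)+\theta\big)\ge0\quad\text{for all }i\in I. \tag{3}
$$
Every $\theta\ge0$ is admissible.

**Lemma 2.** *Let Assumption 2 hold and let $\theta$ be admissible. Then $s_i(x)H_i(x,\theta)$ is strictly decreasing in $x\in[0,x_i^+]$. Consequently $w_i(\cdot,\theta)$ has exactly one maximizer, namely*
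$$
x_i(\theta)=\begin{cases}
0,&\text{if }H_i(0,\theta)<0,\\
x_i^+,&\text{if }H_i(x_i^+,\theta)>0,\\
\text{the unique zero of }H_i(\cdot,\theta),&\text{otherwise.}
\end{cases} \tag{4}
$$
*In the first two cases $H_i(\cdot,\theta)$ has no zero.*

For $\beta_i>0$, the lemma says that $\log w_i$ is strictly concave as a function of $\log s_i$. Now define
$$
g(\theta)=\frac1D\sum_{i\in I}\ \max_{0\le x\le x_i^+}w_i(x,\theta).
$$

**Theorem 1.** *(i) The function $g$ is strictly decreasing, and the equation*
$$
\theta=\bar\pi_J+g(\theta) \tag{5}
$$
*has a unique real solution $\theta^*$. This solution is the maximum profit, and $\bar\pi_J<\theta^*<\bar\pi_J+g(\bar\pi_J)$. A design $(\boldsymbol x,\boldsymbol p)$ is optimal if and only if, for every $i\in I$, $x_i$ maximizes $w_i(\cdot,\theta^*)$ and $p_i=c_i(x_i)+1/s_i(x_i)+\theta^*$.*

*(ii) Let Assumption 2 hold. For admissible $\theta$,*
$$
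g(\theta)=\frac1D\sum_{i\in I}w_i\big(x_i(\theta),\theta\big). \tag{6}
$$
*If $\theta^*$ is admissible, as it is when $\bar\pi_J\ge0$ or merely $\theta^*\ge 0$, then the optimal design is unique and is given by*
$$
x_i^*=x_i(\theta^*),\qquad p_i^*=c_i(x_i^*)+\frac1{b_i-\beta_ix_i^*}+\theta^*,\qquad i\in I. \tag{7}
$$

Rule (4) is LWY's definition of $x_i(\theta)$. Equations (5) and (6) together are their equation (19), and (7) is their (20)–(21). Thus Theorem 1 gives their Theorems 5 and 6, with the sign condition made explicit. Part (i) needs neither that condition nor Assumption 2.

### 3.3 Effect of Existing Products on the Sign Condition

This subsection is not used in the proof. It shows that making the sign condition explicit gives up nothing that the original argument establishes.

The first display in the proof of LWY's Lemma 2 discards the term $1+\beta_i(c_i(x)+\theta)$ as positive at each zero $x$ of $H_i(\cdot,\theta)$. Condition (3) is a convenient way to make this term nonnegative for all $x$. Our argument also works if the term is nonnegative only at the zeros, with Assumption 2 in LWY's closed-interval form. At such a zero, (2) gives $c_i'(x)>0$, and identity (8) below then gives $(s_iH_i)'<0$. A differentiable function with negative derivative at each of its zeros has at most one zero, and is positive to its left and negative to its right. So (4) is again the unique maximizer, and Theorem 1(ii) follows as before.

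Some condition of this kind is necessary when the existing products lose enough money.

**Example.** Take one new product with $a=0$, $b=1/2$, $\beta=1$, $x^+=1/4$ and $c(x)=1/(96\,s(x)^3)$. Then $c'>0$ and $sc''=4c'$, so LWY's stated assumptions hold. At $\theta=-3$,
$$
H(x,-3)=-2+\frac1s-\frac1{48s^3},\qquad \frac{\partial H}{\partial x}=\frac1{s^2}-\frac1{16s^4}>0\quad\text{for }x<\tfrac14.
$$
Thus $H(\cdot,-3)$ increases from $-1/6$ to $2/3$, and its unique zero *minimizes* $w(\cdot,-3)$. The maximum is at $x=1/4$, since $w(1/4,-3)=4e^{-1/6}>2e^{11/24}=w(0,-3)$.

Add one existing product with $\bar u=0$ and $\bar m=-6-4e^{-1/6}$. Then $D=2$ and $\theta^*=-3$ solves (5). By Theorem 1(i), the only optimal design is $x=1/4$, $p=5/3$. LWY's rule, which selects the zero of $H$ whenever there is one, gives a different quality.

## 4 Conclusion and Discussion

Table 1 shows what replaces each part of the original proof.

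*Table 1: Comparison of the Two Proofs.*

| Task | LWY | This paper |
|---|---|---|
| Optimal prices | Change to market shares, a convexity lemma of Li and Huh (2011), first-order conditions | $t\le e^{t-1}$ |
| Equation for quality | Implicit differentiation of a function of all qualities | Derivative of the explicit function $\log w_i$ |
| Unique quality and boundary cases | Second-derivative estimate at stationary points, then a crossing argument | $s_iH_i$ is decreasing, by (8) |
| Fixed point equals the globally optimal profit | A separate profit calculation and a Jacobian argument | Identity (9) |
| Unique fixed point | Differentiation along $x_i(\theta)$ | A maximum of decreasing functions is decreasing |

The known fixed-point method accounts for the first two and the last two rows. Used alone, it would still need LWY's stationary-point analysis in the third row, which is where Assumption 2 enters. Identity (8) removes that analysis. It also explains the constant 3 in the assumption: one unit comes from differentiating $\beta_is_ic_i$, and two come from differentiating $-s_i^2c_i'$.

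## References

Chen, E., X. Chen, and Y. Zhang. 2026. Transfer learning for contextual joint assortment-pricing under cross-market heterogeneity. arXiv:2603.18114.

Dinkelbach, W. 1967. On nonlinear fractional programming. *Management Science* 13 (7): 492–498.

Dong, L., P. Kouvelis, and Z. Tian. 2009. Dynamic pricing and inventory control of substitute products. *Manufacturing & Service Operations Management* 11 (2): 317–339.

Gallego, G., and R. Wang. 2014. Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. *Operations Research* 62 (2): 450–461.

Hanson, W., and K. Martin. 1996. Optimizing multinomial logit profit functions. *Management Science* 42 (7): 992–1003.

Li, H., and W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* 13 (4): 549–563.

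Li, H., S. Webster, and G. Yu. 2020. Product design under multinomial logit choices: Optimization of quality and prices in an evolving product line. *Manufacturing & Service Operations Management* 22 (5): 1011–1025.

Rusmevichientong, P., Z.-J. M. Shen, and D. B. Shmoys. 2010. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research* 58 (6): 1666–1680.

Shao, H., and A. J. Kleywegt. 2020. Tractable profit maximization over multiple attributes under discrete choice models. arXiv:2007.09193.

Song, J.-S., and Z. Xue. 2007. Demand management and inventory control for substitutable products. Working paper.

Wang, R. 2012. Capacitated assortment and price optimization under the multinomial logit model. *Operations Research Letters* 40 (6): 492–497.

Wang, R., C. Ke, and S. Cui. 2022. Product price, quality, and service decisions under consumer choice models. *Manufacturing & Service Operations Management* 24 (1). doi:10.1287/msom.2020.0947.

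## A Appendix

### A.1 Proof of Lemma 1

*Proof.* Put $t=s_i(x)\big(p-c_i(x)-\theta\big)$. Then
$$
\big(p-c_i(x)-\theta\big)v_i(x,p)=te^{1-t}\,w_i(x,\theta).
$$
Here $w_i>0$, and $t\le e^{t-1}$ with equality exactly when $t=1$. □

### A.2 Proof of Lemma 2

*Proof.* Fix $\theta$ and drop the index $i$. By (2), $sH=s\big(1+\beta(c+\theta)\big)-s^2c'+\beta$. Since $s'=-\beta$,
$$
(sH)'=-\beta\big(1+\beta(c+\theta)\big)-s\big(sc''-3\beta c'\big). \tag{8}
$$
The first term on the right is nonpositive by (3), because $c(x)\ge c(0)$. The second is negative on $(0,x^+)$ by Assumption 2. Hence the continuous function $sH$ is strictly decreasing on $[0,x^+]$.

The derivative $\partial w/\partial x=wH$ has the sign of $sH$. If $H(0,\theta)<0$, it is negative throughout. If $H(x^+,\theta)>0$, it is positive throughout. Otherwise it has exactly one zero, and is positive to the left and negative to the right of that zero. In each case (4) is the unique maximizer. □

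### A.3 Proof of Theorem 1

*Proof.* Each $w_i(x,\cdot)$ is a positive, strictly decreasing and convex exponential. The maxima defining $g$ are attained, by continuity in $x$, so $g$ has the same three properties. Being finite and convex on $\mathbb R$, $g$ is continuous. Thus $\theta-\bar\pi_J-g(\theta)$ is continuous and strictly increasing. It is negative at $\bar\pi_J$ and positive at $\bar\pi_J+g(\bar\pi_J)$, so it has a unique zero $\theta^*$, which lies between these points.

Take $\theta=\theta^*$ in (1) and use (5). For every design,
$$
\Big(D+\sum_{i\in I}v_i\Big)\big(\pi(\boldsymbol x,\boldsymbol p)-\theta^*\big)=\sum_{i\in I}\Big[\big(p_i-c_i(x_i)-\theta^*\big)v_i-\max_{0\le x\le x_i^+}w_i(x,\theta^*)\Big]. \tag{9}
$$
By Lemma 1, each bracket is nonpositive. It is zero exactly when $x_i$ maximizes $w_i(\cdot,\theta^*)$ and $p_i=c_i(x_i)+1/s_i(x_i)+\theta^*$. These choices can be made for all $i$ at once. Hence $\pi\le\theta^*$, with equality precisely at these designs, which proves (i).

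Part (ii) follows by inserting the unique maximizers from Lemma 2. □
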